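# Exact Thresholds for Global Synchronization of Pulse-Coupled Oscillators: Nonlinear Responses on Cycles and Gated Responses on Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For pulse-coupled oscillators (PCOs) with identical frequencies, the exact condition for global synchronization on a cycle is known for one piecewise-linear phase response curve (PRC) with a common gain. We determine it for every advance-delay PRC that is continuous on each half period and moves the receiver strictly toward, but not onto, the sender. On a bidirectional cycle, and on a unidirectional cycle with one refractory oscillator, a single scalar inequality is necessary and sufficient. If the links carry different PRCs, assumed monotone, synchronization is global exactly when there is no travelling wave. We then treat strongly connected graphs, with the piecewise-linear PRC, gain $l<1$, at least one refractory oscillator, and at most one reaction per period. If the PRC changes sign at $r\le\pi$ and the longest cycle has length $c$, all solutions settle at the natural frequency if and only if $l>1-r/((c-1)(2\pi-r))$. This threshold is also exact for global synchronization on every connected undirected graph when $r<\pi$, and on every strongly connected graph when $r<2\pi/c$.

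## 1. Introduction

Pulse-coupled oscillators describe pacemaker cells and fireflies, and they provide clock synchronization protocols that exchange only anonymous pulses. Since the work of Peskin [1] and of Mirollo and Strogatz [2], a central question has been which networks synchronize regardless of their initial phases.

For advance-delay PRCs, phases that start in an open half circle synchronize on any rooted graph [3]. Much less is known for arbitrary initial phases. Núñez, Wang and Doyle [4] studied a piecewise-linear PRC with gain $l$ on a cycle of $N$ oscillators and obtained the critical couplings

$$
l^*=\frac{N-\sqrt{N^2-4(N-2)}}{2}\qquad\text{and}\qquad l^*=\frac{N-2}{N-1}. \tag{1}
$$

The first concerns the bidirectional cycle, and the second the unidirectional cycle with one refractory oscillator. They left general PRCs and general graphs as open directions.

Gao and Wang [5] handled general PRCs on chains and directed trees, where no threshold arises. On rings, existence and local stability of waves were studied by Dror et al. [6] and by Goel and Ermentrout [7]. Those analyses do not show that the absence of waves forces synchronization. Sufficient conditions on other graphs are known for strong coupling [8], for inhibitory coupling on trees, with auxiliary variables when degrees are large [9], and for resets directly to the firing phase [10, 11]. To our knowledge, no exact critical gain has been given for general graphs.

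This paper advances both directions, for identical frequencies and instantaneous pulses.

- Theorems 1 and 2 extend (1), within the model of [4], to all PRCs satisfying Assumption 1 below. No monotonicity or differentiability is needed.
- Theorem 3 gives an exact criterion for link-dependent monotone PRCs.
- Theorem 4 gives an exact critical gain on every strongly connected graph when each oscillator reacts at most once per period. Above this gain all solutions settle, and they synchronize under either of two graph conditions. The restriction to one reaction costs one bit of memory and is inactive on the unidirectional cycle.

The length function used on cycles comes from [4], and its combination with the invariance principle comes from [5]. The equations for ring waves are of the type derived in [6, 7]. Counting activity around the cycles of a graph is an idea from excitable automata [12, 13].

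Section 2 fixes notation and Section 3 presents the models. Section 4 treats cycles and Section 5 treats strongly connected graphs. Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Basic notation and definitions

Time is scaled so that the natural frequency is 1. Oscillator $i$ is *ahead of* $j$ by $h$, and $j$ is *behind* $i$ by $h$, if $x_i-x_j\equiv h\pmod{2\pi}$. A solution *synchronizes* if all phase differences tend to zero modulo $2\pi$. A network *synchronizes globally* if every maximal solution synchronizes. For a gain $l\in(0,1)$ we write $\varepsilon=1-l$.

### 2.2 Hybrid systems preliminaries

We use the framework of [14] and the following form of the invariance principle [14, Proposition 6.21].

**Lemma 1.** *Consider a hybrid system with closed flow and jump sets, a continuous flow map, and a locally bounded jump map with nonempty values and closed graph. The $\omega$-limit set of a bounded complete solution is nonempty. From each of its points there is a complete solution that remains in it.*

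### 2.3 Graph formulation

An arc $u\to v$ means that $v$ hears the pulses of $u$. Cycles are directed and simple. An undirected edge is a pair of opposite arcs and counts as a cycle of length 2.

For $N\ge4$, the unidirectional cycle $\mathcal R$ has the arcs $i\to i+1$, with indices taken modulo $N$. The bidirectional cycle $\bar{\mathcal R}$ also has the arcs $i+1\to i$.

## 3. Pulse-coupled oscillator networks

### 3.1 Model

Each phase $x_i\in[0,2\pi]$ grows at unit speed. At $2\pi$ the oscillator fires and resets to 0. Simultaneous firings are processed one at a time, in any order.

Each arc carries an *advance map* $A$ and a *delay map* $D$, both defined on $[0,\pi]$. A pulse along the arc changes the phase $x$ of the receiver to

$$
x^+=D(x)\quad\text{if }x\in[0,\pi],\qquad x^+=2\pi-A(2\pi-x)\quad\text{if }x\in[\pi,2\pi]. \tag{2}
$$

As in [4], both values are allowed at $x=\pi$. The PRC is $x^+-x$. We say that the receiver is *delayed* if $x^+<x$, *advanced* if $x^+>x$, and *moved* in either case.

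**Assumption 1.** The maps $A$ and $D$ are continuous, and $0<A(g)<g$ and $0<D(g)<g$ for $g\in(0,\pi]$.

This class contains the PRCs of [5]. The *linear PRC* of [4], with gain $l\in(0,1)$, is $A(g)=D(g)=\varepsilon g$. A *refractory* oscillator is one whose delay map is replaced by the identity.

Throughout, "a cycle network" means either $\bar{\mathcal R}$ under Assumption 1, or $\mathcal R$ under Assumption 1 except that oscillator 1 is refractory. Let $A_i$ be the advance map of $i\to i+1$. On $\bar{\mathcal R}$, let $D_i$ be the delay map of $i+1\to i$. Define

$$
B_i=\begin{cases}D_i\circ A_i&\text{on }\bar{\mathcal R},\\ A_i&\text{on }\mathcal R,\end{cases}
\qquad a_i(g)=g-A_i(g),\qquad b_i(g)=A_i(g)-B_i(g).
$$

Note that $a_i+b_i+B_i$ is the identity.

### 3.2 Solutions to the hybrid model

**Proposition 1.** *A cycle network satisfies the hypotheses of Lemma 1, and its maximal solutions exist for all $t\ge0$. Firings of one oscillator are at least $\pi$ apart. An oscillator whose phase exceeds $\pi$ fires in less than $\pi$ time units.*

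The proof is in Appendix A.

### 3.3 Gated model

On general graphs we use the linear PRC with a switching phase $r\in(0,\pi]$ and a nonempty set $\mathcal F$ of refractory oscillators. Each oscillator is either *listening* or *deaf*, according to the following rules.

1. An oscillator *wakes*, that is, starts listening, whenever its phase equals $r$. Waking takes precedence over pulses arriving at the same instant.
2. A listening oscillator that hears a pulse becomes deaf. Its phase becomes $2\pi-\varepsilon(2\pi-x)$ if $x\ge r$, and $\varepsilon x$ if $x<r$. A deaf oscillator ignores pulses.
3. An oscillator in $\mathcal F$ also becomes deaf when it fires.

Initial phases and listening states are arbitrary. Rule 3 is the same as letting each $v\in\mathcal F$ hear its own pulse, and we use this convention below.

Put $\delta=\varepsilon(2\pi-r)$. Let $s_{v,1}<s_{v,2}<\cdots$ be the waking times of $v$, and call $[s_{v,k},s_{v,k+1})$ its $k$th *window*. Let $\sigma_{v,k}=s_{v,k}+2\pi-r$, which is when $v$ would fire if it heard nothing.

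**Proposition 2.** *Each oscillator $v$ has infinitely many windows and fires exactly once in each, at a time $t_{v,k}$. Moreover:*

*(a) $s_{v,k}+\delta\le t_{v,k}\le s_{v,k+1}-r$.*

*(b) If a pulse reaches $v$ at a time $p$ in window $k$, then $s_{v,k+1}\le p+r+\delta$.*

*(c) If $p_{v,k}$ is the time of the first such pulse, then*

$$
\sigma_{v,k+1}=2\pi+\varepsilon\sigma_{v,k}+l\,p_{v,k},\qquad t_{v,k}=\min\{\sigma_{v,k},\ \sigma_{v,k+1}-2\pi\}.
$$

The proof is in Appendix A.

## 4. Global synchronization of PCO networks on cycle graphs

Let $V_i\in[0,\pi]$ be the distance on the circle between $x_i$ and $x_{i+1}$, and let $L=\sum_{i=1}^N V_i$ be the length of the cycle. A solution synchronizes exactly when $L\to0$.

**Theorem 1.** *Consider the cycle network on $\bar{\mathcal R}$ with the same maps $A,D$ on all arcs. It synchronizes globally if and only if*

$$
\max_{0\le g\le\pi}\big[g+(N-2)A(g)+D(A(g))\big]<2\pi. \tag{3}
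$$

**Theorem 2.** *Consider the cycle network on $\mathcal R$ with the same advance map $A$ on all arcs. It synchronizes globally if and only if*

$$
\max_{0\le g\le\pi}\big[g+(N-1)A(g)\big]<2\pi. \tag{4}
$$

Both theorems follow from a sharper statement, which also applies when synchronization fails.

**Proposition 3.** *In either setting, write $B=B_i$ and*

$$
H_q(g)=g+(N/q-2)A(g)+B(g).
$$

*Along every solution, $L$ converges to $2\pi q$ for some integer $q\ge0$. A given $q\ge1$ occurs for some solution if and only if $\max_{[0,\pi]}H_q\ge2\pi$.*

The next result lets the links differ.

**Theorem 3.** *Consider a cycle network in which every $A_i$, and on $\bar{\mathcal R}$ every advance and delay map, is strictly increasing and 1-Lipschitz. The network synchronizes globally if and only if the system*

$$
a_{i-1}(g_{i-1})-b_i(g_i)=2\pi-\sum_{j=1}^N A_j(g_j),\qquad i=1,\dots,N, \tag{5}
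$$

*has no solution in $(0,\pi]^N$. On $\bar{\mathcal R}$, this is required for both directions of numbering.*

**Corollary 1.** *Suppose all PRCs are linear. Let $\alpha_i\in(0,1)$ be the gain of $i\to i+1$. Let $\beta_i\in(0,1)$ be the gain of $i+1\to i$ on $\bar{\mathcal R}$, and put $\beta_i=0$ on $\mathcal R$. Define*

$$
\rho_i=\frac{\beta_i(1-\alpha_i)}{\alpha_i},\qquad \Pi=\prod_{i=1}^N\rho_i,\qquad W_i=1+\sum_{k=1}^{N-1}\rho_{i+1}\cdots\rho_{i+k}.
$$

*The cycle network synchronizes globally if and only if*

$$
2\max_i\frac{W_i}{\alpha_i}>1-\Pi+\sum_{i=1}^N\frac{1-\alpha_i}{\alpha_i}W_i, \tag{6}
$$

*where on $\bar{\mathcal R}$ the inequality is required for both directions of numbering.*

**Remark 1.** For the linear PRC, (3) reads $(N-2)\varepsilon+\varepsilon^2<1$ and (4) reads $(N-1)\varepsilon<1$. These are the thresholds (1).

The endpoint $l=1$, which [4] includes, violates Assumption 1. On $\bar{\mathcal R}$ it must be excluded if every solution of the set-valued model is to synchronize. Indeed, start from $(2\pi,\pi,\dots,\pi)$ and let oscillators 2 and $N$ always take the delay branch. They never fire, and oscillators 1 and 3 stay in antiphase.

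The proofs rest on two lemmas. Call a solution *ordered* if, for all $i$:

- $i$ is ahead of $i+1$ by $V_i\in(0,\pi]$;
- each pulse of $i$ advances $i+1$ and, on $\bar{\mathcal R}$, delays $i-1$.

**Lemma 2.** *In a cycle network, $L$ is nonincreasing. A complete solution along which $L$ is a positive constant is eventually ordered, after reversing the numbering of $\bar{\mathcal R}$ if necessary.*

The proof is in Appendix B.

**Lemma 3.** *The following hold in a cycle network.*

*(a) Suppose $L\to L_\infty>0$ along some solution. Then $L_\infty=2\pi q$ for an integer $q\ge1$. Up to reversing the numbering of $\bar{\mathcal R}$, there are times $t_{i,k}$, increasing in $k$, and numbers $g_{i,k}\in(0,\pi]$ such that, for each $i\in\mathbb Z$ and all large $k$,*

$$
t_{i+N,k}=t_{i,k+q},\qquad g_{i+N,k}=g_{i,k+q},\qquad t_{i+1,k}=t_{i,k}+A_i(g_{i,k}), \tag{7}
$$

$$
t_{i,k+1}-t_{i,k}=2\pi-a_{i-1}(g_{i-1,k+1})+b_i(g_{i,k}). \tag{8}
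$$

*(b) Let $q\ge1$ be an integer, $g\in(0,\pi]^N$ and $P=\frac1q\sum_jA_j(g_j)$. If $a_{i-1}(g_{i-1})-b_i(g_i)=2\pi-P$ for all $i$, then there is a $P$-periodic solution, a travelling wave, with $L\equiv2\pi q$.*

*Proof.* (a) The function $L$ is continuous, so it equals $L_\infty$ on the $\omega$-limit set. By Lemmas 1 and 2, there is an ordered complete solution with $L\equiv L_\infty$.

Lift its phases to real functions $\phi_i$, $i\in\mathbb Z$, with $\phi_i-\phi_{i+1}=V_i$. Then $\phi_{i+N}=\phi_i-L_\infty$, so $L_\infty=2\pi q$. Some oscillator fires infinitely often, and no jump crosses a multiple of $2\pi$. Hence its lift, and therefore every lift, tends to infinity.

Let $t_{i,k}$ be the time at which $i$ fires with $\phi_i=2\pi k$, and let $g_{i,k}$ be the value of $V_i$ just before this firing. The first two identities in (7) follow.

The pulse at $t_{i,k}$ leaves $i+1$ at distance $A_i(g_{i,k})<\pi$ from firing. Until $i+1$ fires, its phase is above $\pi$ and that of $i$ is below $\pi$. In an ordered solution, a pulse heard in this interval would have to delay $i+1$ or advance $i$, and both are impossible. This proves the third identity in (7).

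On $\bar{\mathcal R}$, the pulse at $t_{i+1,k}$ therefore finds $i$ at phase $A_i(g_{i,k})$ and delays it by $b_i(g_{i,k})$. On $\mathcal R$ we have $b_i=0$. By (7) and Proposition 1, the only other pulse that $i$ hears between $t_{i,k}$ and $t_{i,k+1}$ is the one at $t_{i-1,k+1}$. It advances $i$ by $a_{i-1}(g_{i-1,k+1})$. This proves (8).

(b) Put $\tau_i=A_i(g_i)$ and schedule $i$ to fire at the times $\tau_1+\dots+\tau_{i-1}+P\mathbb Z$. This is consistent around the cycle because $\sum_i\tau_i=qP$. The hypothesis can be written as

$$
B_i(g_i)+(P-\tau_{i-1}-\tau_i)=2\pi-g_{i-1}.
$$

The bracket is positive because $B_i(g_i)<\pi\le2\pi-g_{i-1}$.

After firing, $i$ runs for time $\tau_i$ and is left at phase $B_i(g_i)$ when $i+1$ fires. It then runs to phase $2\pi-g_{i-1}$, at which moment $i-1$ fires. It is advanced to $2\pi-\tau_{i-1}$ and fires on schedule. So the schedule defines a solution.

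In each period, the lifted difference $\phi_i-\phi_{i+1}$ falls from $g_i$ to $B_i(g_i)$ and returns to $g_i$ by upward jumps. It stays in $(0,\pi]$ and thus equals $V_i$. These differences sum to $2\pi q$. ∎

**Remark 2.** The argument in [4] asserts that a length above $2\pi$ must decrease. The waves with $q\ge2$ show that this can fail, so we do not use that assertion.

*Proof of Proposition 3 and Theorems 1 and 2.* By Lemmas 2 and 3(a), $L$ converges to some $2\pi q$. Suppose $q\ge1$.

Below, $\sum$ runs over $1\le i\le N$ and $k_0\le k<k_0+K$. Let $T_K=t_{1,k_0+K}-t_{1,k_0}$. By (7), $\sum_{i=1}^NA(g_{i,k})=t_{1,k+q}-t_{1,k}$, so

$$
\sum A(g_{i,k})=qT_K+O(1).
$$

The differences $t_{i,k}-t_{1,k}$ are bounded. Summing (8) therefore gives

$$
NT_K=2\pi NK-\sum\big[g_{i,k}-2A(g_{i,k})+B(g_{i,k})\big]+O(1).
$$

Eliminating $T_K$ yields $\sum H_q(g_{i,k})=2\pi NK+O(1)$. Letting $K\to\infty$, we obtain $\max H_q\ge2\pi$.

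Conversely, suppose $\max H_q\ge2\pi$. Since $H_q(0)=0$, there is $g\in(0,\pi]$ with $H_q(g)=2\pi$. Lemma 3(b), with all $g_i=g$, gives a solution with $L\equiv2\pi q$.

Finally, $H_q\le H_1$ for all $q\ge1$. Hence synchronization is global exactly when $\max H_1<2\pi$, which is (3) on $\bar{\mathcal R}$ and (4) on $\mathcal R$. ∎

*Proof of Theorem 3.* A solution of (5) gives a travelling wave by Lemma 3(b) with $q=1$.

Conversely, suppose some solution does not synchronize, and take the sequences of Lemma 3(a). Subtracting (8) for $i$ from (8) for $i+1$ and using (7) gives

$$
g_{i,k+1}=B_i(g_{i,k})+b_{i+1}(g_{i+1,k})+a_{i-1}(g_{i-1,k+1}).
$$

The functions $a_i,b_i,B_i$ are continuous and nondecreasing. So $\bar g_i=\limsup_k g_{i,k}$, which is $N$-periodic in $i$, satisfies

$$
\bar g_i\le B_i(\bar g_i)+b_{i+1}(\bar g_{i+1})+a_{i-1}(\bar g_{i-1}). \tag{9}
$$

Define

$$
M(g)=B_1(g_1)+\sum_{i=2}^{N-1}A_i(g_i)+g_N=a_N(g_N)-b_1(g_1)+\sum_{i=1}^NA_i(g_i).
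$$

Since $t_{1,k+1}\le t_{1,k+q}$, equations (7) and (8) give

$$
2\pi\le a_N(g_{0,k+1})+B_1(g_{1,k})+\sum_{i=2}^NA_i(g_{i,k}).
$$

Taking upper limits shows that $M(\bar g)\ge2\pi$.

The two sides of (9) have the same sum over $i$, so (9) holds with equality. On the box $0\le g\le\bar g$, define a continuous map $g\mapsto g'$ successively by

$$
\begin{aligned}
g_1'&=B_1(g_1)+b_2(g_2)+a_N(g_N),\\
g_i'&=B_i(g_i)+b_{i+1}(g_{i+1})+a_{i-1}(g'_{i-1}),\qquad 1<i<N,\\
g_N'&=B_N(g_N)+b_1(g_1')+a_{N-1}(g'_{N-1}).
\end{aligned}
$$

By monotonicity and equality in (9), the map sends the box into itself. Adding the $N$ equations gives $M(g')=M(g)$.

The set $\{0\le g\le\bar g:\ M(g)=2\pi\}$ is nonempty and compact. It is convex in the coordinates $B_1(g_1),A_2(g_2),\dots,A_{N-1}(g_{N-1}),g_N$. By Brouwer's theorem it contains a fixed point $g$.

The fixed-point equations say that $a_{i-1}(g_{i-1})-b_i(g_i)$ is independent of $i$. Together with $M(g)=2\pi$, this is (5). If some $g_i$ were zero, its fixed-point equation would give $g_{i-1}=0$. All coordinates would then vanish, contradicting $M(g)=2\pi$. ∎

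*Proof of Corollary 1.* With $u_i=\alpha_ig_i$, the left side of (5) is $u_{i-1}-\rho_iu_i$. Suppose it equals $J$ for all $i$. Iterating around the cycle gives $(1-\Pi)u_i=JW_i$. We also have $W_{i-1}-\rho_iW_i=1-\Pi$.

Hence the solutions are $u=\kappa W$ and $J=\kappa(1-\Pi)$ with $\kappa\in\mathbb R$. This remains true when $\Pi=1$, since then $J=0$ and $u_N$ determines $u$. System (5) now says that $\kappa$ times the right side of (6) equals $2\pi$. This is compatible with $0<\kappa W_i/\alpha_i\le\pi$ for all $i$ exactly when (6) fails. ∎

## 5. Global synchronization of PCO networks on strongly connected graphs

We now use the gated model. A solution *settles* if $x_v(t)-t$ converges modulo $2\pi$ for every $v$.

**Theorem 4.** *Consider the gated model on a strongly connected graph with at least two nodes, with $l\in(0,1)$, $r\in(0,\pi]$ and $\mathcal F\neq\emptyset$. Let $c$ be the length of a longest cycle, and put*

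$$
l^*=1-\frac{r}{(c-1)(2\pi-r)}.
$$

*(a) If $l\le l^*$, some solution neither settles nor synchronizes.*

*(b) If $l>l^*$, every solution settles.*

*(c) If $l>l^*$, the network synchronizes globally under either of the following conditions:*

- *(H1) the cycles of length less than $2\pi/r$ together form a connected spanning subgraph;*
- *(H2) $\mathcal F$ consists of one oscillator, and every cycle passes through it.*

**Remark 3.** Condition (H1) holds on every connected undirected graph if $r<\pi$, and on every strongly connected graph if $r<2\pi/c$. In these cases $l^*$ is the exact critical coupling, and one may take all oscillators refractory, so that no node is distinguished.

Some graph condition is needed in (c). If $2\pi/N<r$ and all oscillators on $\mathcal R$ are refractory, equally spaced phases can be arranged so that every pulse is ignored.

**Remark 4.** For $r=\pi$ we have $l^*=(c-2)/(c-1)$. On $\mathcal R$ with $\mathcal F=\{1\}$, condition (H2) holds and $c=N$, which gives the second formula in (1).

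In that case Rule 2 never causes a pulse to be lost. Pulses from the only in-neighbor are at least $r+\delta$ apart, and an oscillator wakes at most $r+\delta$ after reacting. So the dynamics are those of [4], with the advance branch selected at $\pi$.

*Proof of Theorem 4.* The inequality $l>l^*$ is equivalent to $(c-1)\delta<r$.

**Part (a).** For every arc $u\to v$,

$$
s_{v,j}\le s_{u,k}+\delta\quad\Longrightarrow\quad s_{v,j+1}\le s_{u,k+1}+\delta. \tag{10}
$$

Indeed, the hypothesis and Proposition 2(a) give $t_{u,k}\ge s_{v,j}$. The pulse at $t_{u,k}$ thus falls in window $j$ of $v$ or in a later one. In both cases, Proposition 2 gives $s_{v,j+1}\le t_{u,k}+r+\delta\le s_{u,k+1}+\delta$.

Take a cycle $v_1\to\dots\to v_c\to v_1$ and put $\eta=r/(c-1)\le\delta$. Start $v_1$ at phase $r$. Start $v_i$ deaf at phase $r-(i-1)\eta$ for $1<i<c$, and start $v_c$ deaf at phase $2\pi$. The other oscillators are arbitrary.

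Then $s_{v_i,1}=(i-1)\eta$ for all $i$. Since $v_1$ is advanced at time 0, also $s_{v_1,2}=r+\delta=s_{v_c,1}+\delta$. By (10) and Proposition 2(a), for all $k$,

$$
s_{v_{i+1},k}\le t_{v_i,k}\quad(1\le i<c),\qquad s_{v_1,k+1}\le t_{v_c,k}. \tag{11}
$$

Suppose this solution settles or synchronizes. In either case the jumps caused by pulses tend to zero.

Consider an arc $u\to v$ with $s_{v,j}\le t_{u,k}$. Either $t_{v,j}\le t_{u,k}$, or $v$ was advanced in window $j$ at a time $p\le t_{u,k}$. In the second case, $t_{v,j}-p$ is $\varepsilon/l$ times the size of that advance. So in both cases $t_{v,j}\le t_{u,k}+o(1)$.

Applying this to (11) gives $t_{v_1,k+1}\le t_{v_1,k}+o(1)$. This contradicts $t_{v_1,k+1}-t_{v_1,k}\ge r+\delta$.

**Part (b).** We proceed in three steps.

*Step 1: eventually each window contains exactly one pulse from each in-neighbor.* For an arc $u\to v$ and large $k$, let $k+m_{uv}(k)$ be the index of the window of $v$ that contains $t_{u,k}$.

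Pulses of $u$ are at least $r+\delta$ apart. By Proposition 2(b), and because windows are half-open, they fall in different windows of $v$. Hence $m_{uv}(k)$ is nondecreasing in $k$. By Proposition 2(a) and (b), $v$ fires in that window no later than $t_{u,k}+\delta$.

Start from the $k$th firing of $u$ and follow a cycle of length $\nu\le c$ through $u$. At each arc, pass from a pulse to the receiver's firing in the window containing that pulse. The last pulse reaches $u$ no later than

$$
t_{u,k}+(\nu-1)\delta<t_{u,k}+r\le s_{u,k+1}.
$$

It therefore lands in a window of index at most $k$. So the values of $m$ met along the cycle have a nonpositive sum.

Every arc lies on a cycle, and each $m_{uv}(\cdot)$ is nondecreasing and integer valued. Hence each is eventually a constant $m_{uv}$, and these constants have a nonpositive sum on every cycle. We now add a loop with $m_{vv}=0$ at each $v\in\mathcal F$.

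Let $h_v$ be the largest sum of the $m$'s along a walk ending at $v$, the empty walk included. It is finite, and $h_v\ge h_u+m_{uv}$. Subtract $h_v$ from all window indices of $v$. After this renumbering, for all $k\ge k_0$, window $k$ of $v$ contains exactly the pulses $t_{u,k+n_{uv}}$ with $u\to v$, where

$$
n_{uv}=h_v-h_u-m_{uv}\ge0.
$$

Put $y_{v,k}=\sigma_{v,k}-2\pi k$ and $z_{v,k}=t_{v,k}-2\pi k$. Proposition 2(c) becomes

$$
y_{v,k+1}=\varepsilon y_{v,k}+l\min_{u\to v}\big(z_{u,k+n_{uv}}+2\pi n_{uv}\big),\qquad z_{v,k}=\min\{y_{v,k},y_{v,k+1}\}. \tag{12}
$$

*Step 2: the $y_{v,k}$ are bounded.* For $v\in\mathcal F$, the loop makes $y_{v,k}$ nonincreasing. By (12), an upper bound passes from $u$ to $v$ along each arc. By strong connectivity, all the sequences are bounded above.

For the lower bound, attach $y_{v,k+1}$ to the time $p_{v,k}$. The minimum in (12) is attained by a pulse with $t_{u,k'}=p_{v,k}$, where $k'=k+n_{uv}$. There are two cases:

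- $z_{u,k'}=y_{u,k'}$, which is attached to the earlier time $p_{u,k'-1}$, or is a starting value if $k'=k_0$;
- $u$ was advanced in window $k'$, and $z_{u,k'}=y_{u,k'+1}$ is attached to $p_{u,k'}<t_{u,k'}$.

Since $n_{uv}\ge0$, the value $y_{v,k+1}$ is at least a convex combination of starting values and values attached to strictly earlier times. Induction in chronological order gives $y_{v,k}\ge\min_u y_{u,k_0}$.

*Step 3: the $y_{v,k}$ converge.* First take a cycle, possibly a loop, on which all $n_{uv}$ vanish. Along its arcs, $y_{v,k+1}\le\varepsilon y_{v,k}+ly_{u,k}$. The vector $Y_k$ of values on this cycle therefore satisfies

$$
Y_{k+1}=\Gamma Y_k-e_k,\qquad e_k\ge0,
$$

where $\Gamma$ is doubly stochastic, irreducible, and has a positive diagonal. Summing coordinates and using Step 2 shows that $\sum_k\|e_k\|_1<\infty$. The powers of $\Gamma$ converge, so $Y_k$ converges.

Now let $\underline y_v$ and $\overline y_v$ be the lower and upper limits of $y_{v,k}$. By (12),

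$$
\underline y_v\ge\min_{u\to v}(\underline y_u+2\pi n_{uv}),\qquad \overline y_v\le\min_{u\to v}(\overline y_u+2\pi n_{uv}).
$$

For each $v$, choose an in-neighbor $u=f(v)$ attaining the first minimum. Then

$$
\underline y_v\ge\underline y_u+2\pi n_{uv},\qquad \overline y_v-\underline y_v\le\overline y_u-\underline y_u.
$$

Iterating $f$ from any node leads to a cycle. The first inequality forces all $n_{uv}$ on that cycle to vanish, so the sequences converge there. The second inequality then gives convergence at the starting node. Write $y_v^*$ for the limit.

During window $k$, the quantity $x_v(t)-t$ is congruent to $-y_{v,k}$ or to $-y_{v,k+1}$. Hence the solution settles.

**Part (c).** Define the offsets

$$
o_{uv}=y_u^*+2\pi n_{uv}-y_v^*.
$$

The difference $x_v-x_u$ converges to $o_{uv}$ modulo $2\pi$. By (12), $\min_{u\to v}o_{uv}=0$ for each $v$. The inequality $t_{u,k+n_{uv}}<s_{v,k+1}$ gives $o_{uv}\le r$. Around any cycle, the offsets sum to a multiple of $2\pi$.

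On a cycle of length less than $2\pi/r$, this sum lies in $[0,2\pi)$, so all offsets on the cycle vanish. Under (H1), this proves synchronization.

Under (H2), each $v\notin\mathcal F$ has an incoming arc with zero offset that is not a loop. Follow such arcs backward from any node. Every cycle meets $\mathcal F$, so the refractory oscillator is reached. All oscillators therefore synchronize with it. ∎

## 6. Examples

The following examples are exact calculations.

**Nonlinear PRCs.** In the setting of Theorem 1, $D(A(g))<A(g)<g$ for $g>0$. Hence

$$
\max A\le\frac{\pi}{N-1}\ \Longrightarrow\ \text{global synchronization}\ \Longrightarrow\ \max A<\frac{2\pi}{N-1}.
$$

With a common PRC, the advances must therefore be almost complete on large rings, while the delays may be arbitrarily weak.

**One weak edge.** Unequal gains remove this need for strong coupling. On $\bar{\mathcal R}$, give all arcs any gain $l\in(0,1)$, except for the two arcs between $N$ and 1. Give these a gain $\lambda$ with $0<\lambda\le l/(N-1)$.

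Then $\rho_i=1-\alpha_i$ and $W_N=(1-\varepsilon^N)/l$. Also $W_i\le W_N/\varepsilon$ and $1-\Pi\le lW_N$. The right side of (6) is at most

$$
W_N\Big(l+\frac1\lambda-1+\frac{N-1}{l}\Big)<\frac{2W_N}{\lambda}.
$$

The network is symmetric under reversal, so it synchronizes globally for every $N\ge4$ and every $l\in(0,1)$.

**Theorem 4(b) fails without the gate.** Take an undirected star with six leaves, so that $c=2$. Let $r=\pi$, so that $l^*=0$. Make all oscillators refractory, but let them react to every pulse heard at a phase of at least $\pi$. For $l\in(1/2,1)$, put

$$
g=\frac{2\pi}{2+\varepsilon-\varepsilon^2-2\varepsilon^3}<\pi,\qquad d=\varepsilon(1-2\varepsilon^2)g,\qquad P=g+d.
$$

Then $d+2\pi=2P-\varepsilon^2g$. Let the center fire at the multiples of $P$. Split the leaves into three pairs, and let pair $j\in\{0,1,2\}$ fire at the times $(3k+j)P+d$ and again $2\pi$ later.

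In each of its periods, the center ignores one pair at phase $d$. It hears another pair at phase $2\pi-g$ and fires $\varepsilon^2g$ later, on schedule.

Each pair hears the center successively at the phases $g$, $\varepsilon^2g$ and $2\pi-(1-2\varepsilon^2)g$. It ignores the first two pulses and fires $d$ after the third, also on schedule. This solution never settles, however close $l$ is to 1.

## 7. Conclusions

For bidirectional cycles, and for unidirectional cycles with one refractory oscillator, travelling waves are the only obstruction to global synchronization. We proved this for any common PRC satisfying Assumption 1, and for link-dependent PRCs that are also monotone. With one reaction per period and at least one refractory oscillator, the critical gain for settling on a strongly connected graph depends on the graph only through its longest cycle. Under (H1) or (H2), it is also the critical gain for global synchronization.

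Open cases include PRCs on cycles that are both link-dependent and non-monotone, general graphs without the gate, and unequal natural frequencies.

## Appendix A. Proofs of Propositions 1 and 2

*Proposition 1.* The flow set $[0,2\pi]^N$ and the jump set $\{x:\max_ix_i=2\pi\}$ are compact, and the flow map is constant. The jump map has a closed graph because the branches in (2) are continuous and both are retained at $\pi$.

Pulses do not increase a phase below $\pi$ and do not decrease a phase above $\pi$. This gives the two timing statements, and it shows that bounded time intervals contain finitely many jumps. Every state can flow or jump, and jumps stay in $[0,2\pi]^N$. So maximal solutions exist for all $t\ge0$. ∎

*Proposition 2.* An oscillator reacts at most once before it next wakes, and no reaction lands on the phase $r$ or crosses it. So it wakes infinitely often and fires once in each window.

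Drop the subscripts. If a window contains no pulse, the firing occurs at $\sigma$ and the next waking at $\sigma+r$, so (a) holds.

Otherwise, let $p$ be the time of the first pulse. It finds the phase congruent to $p-\sigma\in[r-2\pi,r)$ and multiplies this number by $\varepsilon$. For the rest of the window, the phase at time $t$ is congruent to $t-(\varepsilon\sigma+lp)$.

Thus the next waking occurs at $\varepsilon\sigma+lp+r$. The firing occurs at $\varepsilon\sigma+lp$ if $p\le\sigma$, and at $\sigma$ otherwise. This proves (c). Parts (a) and (b) follow from $\sigma\ge s+\delta$ and

$$
s+\delta\le\varepsilon\sigma+lp=\varepsilon s+lp+\delta\le p+\delta. \qquad\blacksquare
$$

## Appendix B. Proof of Lemma 2

Flows and resets preserve $L$. Treat the receptions of a pulse one at a time.

Suppose a pulse moves $j$ by $s>0$, and let $k$ be the neighbor of $j$ on the ring other than the sender. The distance from $j$ to the sender falls by exactly $s$, and the distance from $j$ to $k$ grows by at most $s$. So $L$ is nonincreasing.

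If $L$ is constant, the second distance must grow by exactly $s$. This gives the following rule.

> **(R)** If $j$ is advanced, then $j$ is ahead of $k$ by an amount in $[0,\pi)$ before the move, and by an amount in $(0,\pi]$ after it. If $j$ is delayed, the same holds with "behind" in place of "ahead of".

From now on, $L$ is a positive constant. A move never brings the receiver onto the sender, so a positive $V_i$ stays positive.

### B.1 The bidirectional cycle

*Step 1: eventually all $V_i$ are positive.* The set of $i$ with $V_i=0$ is eventually constant. Suppose it is then nonempty. Since $L>0$, some oscillator $j$ coincides forever with one neighbor and differs from its other neighbor $i$.

By (R), $j$ is never moved. So $i$ never fires, and $j$ fires every $2\pi$ time units. A pulse of $j$ cannot advance $i$, because $i$ would then fire. It therefore delays $i$ and leaves it ahead of $j$ by an amount in $(0,\pi)$.

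By (R), the other neighbor of $i$ cannot now delay $i$, and any advance keeps $i$ ahead of $j$ by at most $\pi$. Hence $i$ fires before $j$ fires again, a contradiction.

*Step 2: no pulse advances both neighbors of its sender.* Suppose a pulse of $i$ does. Both neighbors then have phases in $(\pi,2\pi)$ and are behind $i$ by amounts in $(0,\pi)$.

Until one of them fires, neither is moved: their phases exclude delays, and (R) excludes advances. The first to fire finds $i$ at a phase in $(0,\pi)$ and delays it. The other neighbor is behind $i$ at that moment, which contradicts (R).

*Step 3: ordering.* Consider times after Step 1 applies. Orient each edge from the oscillator that is ahead by at most $\pi$ to the one that is behind. An edge of length exactly $\pi$ keeps its previous orientation, chosen arbitrarily at the start. When a pulse crosses such an edge, its length drops below $\pi$, and the branch taken determines its orientation.

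By (R), a reception does not change the orientation of the receiver's other edge. It also leaves the receiver with one incoming and one outgoing edge.

Call an oscillator with two outgoing edges a *peak*. After $i$ fires, neither $i-1$ nor $i+1$ is a peak. By Step 2, neither is $i$. All other oscillators keep their status.

So peaks are never created, and a peak disappears as soon as it or one of its neighbors fires. This happens within time $2\pi$, since an oscillator that hears nothing fires. Once no peaks remain, all edges point the same way around the ring, say from $i$ to $i+1$.

No edge can be reversed after that, because a reversal would leave the receiver with two incoming or two outgoing edges. Hence every pulse of $i$ advances $i+1$ and delays $i-1$, and the solution is ordered.

### B.2 The unidirectional cycle

*Step 1: every oscillator is moved infinitely often.* First, every oscillator fires infinitely often. Its incoming pulses are at least $\pi$ apart, and a delay leaves it at a positive phase, so its phase cannot remain in $[0,\pi]$.

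Let $S_i(t)$ be the total distance by which $i$ has been moved. Since $L$ is constant,

$$
V_i(t)=V_i(0)+S_i(t)-S_{i+1}(t).
$$

So the $S_i$ are either all bounded or all unbounded.

Suppose they are bounded. Then each $V_i$ converges and the sizes of the moves tend to zero. For $i\ne N$, each pulse of $i$ moves $i+1$ by $V_i-A(V_i)$ or $V_i-D(V_i)$, with the maps of that arc. Assumption 1 forces $V_i\to0$. The triangle inequality then gives $V_N\to0$, contradicting $L>0$.

*Step 2: no oscillator is ever delayed.* This is true of oscillator 1, which is refractory. Suppose it is true of $i$, and that $i+1$ is delayed at some time.

Then $i+1$ is ahead of $i$ by an amount in $(0,\pi)$. Further pulses of $i$ preserve this until $i$ is next moved. That move exists by Step 1 and is an advance, which contradicts (R). The claim follows by induction on $i$.

*Step 3: ordering.* Once every oscillator has been advanced, (R) shows that $i$ stays ahead of $i+1$ by $V_i\in(0,\pi]$. By Step 2, every pulse then advances its receiver, except possibly when oscillator 1 ignores a pulse with $V_N=\pi$.

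In that case $N-1$, which is ahead of $N$ and is never delayed, fires before $N$ fires again. It advances $N$ while $V_N=\pi$, contradicting (R). So the solution is ordered. ∎
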